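\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\newdefinition{proposition}{Proposition}[section]
\newdefinition{remark}{Remark}[section]
\newdefinition{definition}{Definition}[section]
\newdefinition{example}{Example}
\newdefinition{theorem}{Theorem}[section]
\newdefinition{lemma}{Lemma}[section]
\newdefinition{corollary}{Corollary}[section]
\newproof{proof}{\textbf{Proof}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\done}{\hfill$\blacksquare$}
\allowdisplaybreaks
\begin{document}
\begin{frontmatter}
\title{Polynomial degree reduction in the $\mathcal{L}^2$-norm for the canonical basis: a direct formula in any dimension and the measures that admit it}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
In this paper, we extend the direct formula of Ben Abdallah, Henry and Ramanna for least-squares degree reduction on a symmetric interval to polynomials in $d$ variables and to all total degrees $M<N$. Among the probability measures that define a scalar product on polynomials, we determine all those for which a formula of the same shape exists. They have the moments of a Beta or Gamma radial law over an arbitrary base in a hyperplane, or over a symmetric base in a quadric. For the uniform measure on a convex body, this leaves exactly the ellipsoids centered at the origin and the pyramids with apex at the origin. For the classical weights on the ball and the simplex, every entry of the reduction matrix is a single product, and $D$ coefficients are reduced in $\mathcal{O}(dD\log(2N))$ arithmetic operations. For these weights we also prove an entrywise rounding error bound for a nearly linear algorithm, in the absence of overflow and underflow. Finally, we give a two-term formula that covers every bounded interval with every Jacobi weight.
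\end{abstract}
\end{frontmatter}

\section{Introduction}
Many models in machine learning and statistics store a polynomial as the list of its canonical coefficients and evaluate it on data confined to a known region. Polynomial neural networks are one example \cite{pnn}. Replacing the polynomial by one of lower degree that is close to it on this region saves both time and memory. However, the data often have several components, they are seldom uniformly distributed, and their range need not be symmetric. It is therefore useful to know for which regions and weights the reduced coefficients can be written down directly.

Degree reduction has been studied at length in the Bernstein basis, see for instance \cite{wozny}. For the canonical basis, Ben Abdallah, Henry and Ramanna \cite{source} expressed each entry of the reduction matrix on $[-l,l]$ as a product. Their formula reduces degree $N$ to degree $M$ in $\mathcal{O}((N-M)M)$ operations, and they illustrated its stability on an example. Univariate formulas of this type for power weights on $[0,1]$ also follow from Cauchy's determinant, as in the theory of M\"untz polynomials \cite{borwein}. The basis conversions of Bostan, Salvy and Schost \cite{bss} solve the univariate problem for Jacobi weights in $\mathcal{O}(N\log N)$ operations, without giving the entries. In several variables, the closest formulas that we know are those for the monomial orthogonal polynomials on the ball and the simplex, which go back to Hermite and Appell and were studied by Xu \cite{xu-monomial,dunkl-xu}. They treat the case $M=N-1$. Orthogonal bases on cones, and differential operators that have them as eigenfunctions for particular weights, are constructed in \cite{xu-cone}; see \cite{xu-pde} for further weights with such operators.

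The main contribution of this work is Theorem \ref{thm:main}. It gives a direct formula in any dimension and for all $M<N$, and it identifies every measure that admits a formula of this shape, in the sense of Definition \ref{def:direct}. The formula uses the powers of a single linear operator. This operator is explicit for the classical weights on the ball and the simplex and for the Gaussian weight, and the entries of the matrix are then products. For the other measures, it is defined through the orthogonal polynomials of the base of a cone. The case of the uniform measure on an interval with $d=1$ recovers the main theorem of \cite{source}. We also treat the intervals that the classification excludes, and we obtain fast algorithms and a proof of stability for the classical weights.

The paper is organized as follows. Section \ref{sec:problem} states the problem and defines a direct formula. Section \ref{sec:operator} introduces the relevant measures and their operators. Section \ref{sec:canonical} proves the formula and its converse. Section \ref{sec:interval} deals with an arbitrary interval. Section \ref{sec:complexity} studies the cost and the rounding errors, and ends with two examples.

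\section{Problem statement}\label{sec:problem}
In this section, we fix the notation and we say which formulas we are looking for. Let $d\geq1$ and $X=(X_1,\dots,X_d)$. We denote by $\R_M[X]$ the polynomials of total degree at most $M$, and by $\Hh_n$ the homogeneous polynomials of degree $n$, with $\Hh_n=\{0\}$ for $n<0$. The component of a polynomial $P$ in $\Hh_n$ is $P_n$. We write $(x)_r=x(x+1)\cdots(x+r-1)$, and empty products are equal to $1$.

Throughout the paper, $\mu$ is a probability measure on $\R^d$ with finite moments, $\mu(f)=\int f\,d\mu$, and we assume that $\mu(f^2)>0$ for every nonzero polynomial $f$. Thus $\langle f,h\rangle=\mu(fh)$ is a scalar product on $\R[X]$. Given $P=\sum_{|\alpha|\leq N}a_\alpha X^\alpha$ and $M<N$, the polynomial $Q=\sum_{|\beta|\leq M}b_\beta X^\beta$ that minimizes $\mu((P-Q)^2)$ is the orthogonal projection $\Pi_MP$ of $P$ on $\R_M[X]$. If $v_{\beta,\alpha}$ is the coefficient of $X^\beta$ in $\Pi_MX^\alpha$, then
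\begin{equation*}
b_\beta=a_\beta+\sum_{M<|\alpha|\leq N}v_{\beta,\alpha}a_\alpha .
\end{equation*}
We group the entries into blocks $V^{[M]}_{m,n}\colon\Hh_n\to\Hh_m$, $f\mapsto(\Pi_Mf)_m$. These blocks are zero if $m>M$. If $n\leq M$, they are the identity for $m=n$ and zero otherwise.

For the uniform measure on $[-l,l]$, it is proved in \cite[Theorem 4.2]{source} that $v_{m,n}=0$ when $n-m$ is odd and that, for $m\leq p=\lfloor M/2\rfloor<n$,
\begin{equation}\label{eq:source}
v_{2m,2n}=\frac{(-1)^{p-m}l^{2(n-m)}(2n)!}{2^{n-m}(n-m)!(p-m)!(2m)!}\prod_{r=n-p}^{n-m-1}r\prod_{r=p+m+1}^{p+n}\frac{1}{2r+1},
\end{equation}
with a similar expression for odd indices. The first product is $(n-m-1)!/(n-p-1)!$, and $(2n)!/(2m)!$ is the coefficient obtained by applying $d^2/dX^2$ to $X^{2n}$ a total of $n-m$ times. What remains is a function of $m$ times a function of $n$, divided by $n-m$. This shape makes sense in any dimension.

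\begin{definition}\label{def:direct}
Let $s\geq1$ be an integer. The measure $\mu$ admits a \emph{direct formula of step $s$} if there is a linear map $L\colon\R[X]\to\R[X]$, with $L\Hh_n\subset\Hh_{n-s}$ for all $n$, that has the following property. For every $M\in\N$ there are real numbers $(u_m)_{m\leq M}$ and $(w_n)_{n>M}$, depending on $M$, such that for $0\leq m\leq M<n$,
\begin{equation}\label{eq:direct}
V^{[M]}_{m,n}=\begin{cases}\dfrac{u_mw_n}{j}\,L^j&\text{if }n-m=sj\text{ with }j\in\N,\\[1ex]0&\text{if $s$ does not divide }n-m.\end{cases}
\end{equation}
\end{definition}
The map $L$ is not required to be a differential operator. Our objective is to find all the measures that admit a direct formula, together with $L$, $u_m$ and $w_n$.

\section{Determining a symmetric operator for the conical measures}\label{sec:operator}
In this section, we introduce a class of measures and we attach to each of them an operator that commutes with all the projections $\Pi_M$. We start with the radial laws. For $\theta\in\{0,1\}$ and $\kappa,\lambda>0$, let
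\begin{equation*}
\gamma(t)=\theta(t+\kappa)+\lambda .
\end{equation*}
Let $\tau$ be the probability measure with density proportional to $t^{\kappa-1}(1-t)^{\lambda-1}$ on $(0,1)$ if $\theta=1$, and to $t^{\kappa-1}e^{-\lambda t}$ on $(0,\infty)$ if $\theta=0$. Euler's integrals give
\begin{equation}\label{eq:radial}
\forall x\geq0,\qquad\gamma(x)\int t^{x+1}d\tau=(x+\kappa)\int t^xd\tau .
\end{equation}

\begin{remark}\label{rem:moments}
We will use a standard uniqueness property. Two signed measures on $\R$ with the same moments are equal if their total variations integrate $e^{c|t|}$ for some $c>0$, because their Fourier transforms are then analytic in a strip. For positive measures, it is enough that one of them satisfies this condition, since the moments determine the integral of $\cosh(ct)$. In particular, $\tau$ is determined by its moments. By projection on lines, so is every compactly supported probability measure on $\R^d$.
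\end{remark}

\begin{definition}
Let $s\in\{1,2\}$ and $G\in\Hh_s\setminus\{0\}$. The measure $\mu$ is \emph{conical of step $s$}, with data $(G,\theta,\kappa,\lambda)$, if it has the same moments as $T^{1/s}\Theta$, where
\begin{itemize}
\item $T$ and $\Theta$ are independent and $T$ has the law $\tau$;
\item the law $\sigma$ of $\Theta$ has finite moments, is carried by $\{G=1\}$, and is invariant under $x\mapsto-x$ if $s=2$.
\end{itemize}
\end{definition}
No other condition is placed on the base $\sigma$, apart from our standing assumption on $\mu$. We first translate this definition into relations between moments.

\begin{lemma}\label{lem:moments}
The measure $\mu$ is conical of step $s$ with data $(G,\theta,\kappa,\lambda)$ if and only if, for all $n\in\N$ and $f\in\Hh_n$,
\begin{equation}\label{eq:conical}
\mu(f)=0\ \text{ if $s$ does not divide $n$},\qquad\text{and}\qquad\gamma\Big(\frac ns\Big)\mu(Gf)=\Big(\frac ns+\kappa\Big)\mu(f).
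\end{equation}
\end{lemma}
\begin{proof}
If $\mu$ is conical, then $\mu(f)=\sigma(f)\int t^{n/s}d\tau$ and $\sigma(Gf)=\sigma(f)$. Hence Eq. \eqref{eq:conical} follows from Eq. \eqref{eq:radial} and from the symmetry of $\sigma$ when $s=2$.

Conversely, assume Eq. \eqref{eq:conical}. Taking $f=G^j$ shows that the image of $\mu$ under $G$ has the moments of $\tau$, so it is $\tau$. Now let $f\in\Hh_n$ and $c_f=\mu(f)/\int t^{n/s}d\tau$. By Eqs. \eqref{eq:radial} and \eqref{eq:conical}, the image under $G$ of the signed measure $f\,d\mu$ has the same moments as $c_ft^{n/s}d\tau$. Both total variations have a finite exponential moment by the Cauchy--Schwarz inequality, so the two measures are equal.

Let $\sigma$ be the law of $x/G(x)^{1/s}$ under $\mu$ conditioned on $\frac12\leq G\leq1$. It is carried by $\{G=1\}$, it has finite moments, and
\begin{equation*}
\sigma(f)=\frac1{\tau([\frac12,1])}\int_{1/2}^1t^{-n/s}c_ft^{n/s}\,d\tau=c_f .
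\end{equation*}
If $s=2$, then $c_f=0$ for odd $n$, so we can symmetrize $\sigma$ without changing its moments. Finally, $\sigma(f)\int t^{n/s}d\tau=\mu(f)$, which means that $\mu$ is conical.\done
\end{proof}

For a conical measure, let $\Lambda$ be the linear map that multiplies $\Hh_n$ by $\Lambda_n=\frac ns\gamma(\frac ns-1)$. Since $\gamma$ is affine, we have
\begin{equation}\label{eq:gap}
\Lambda_n-\Lambda_m=\frac{n-m}s\,\gamma\Big(\frac{n+m}s-1\Big).
\end{equation}
Let $\mathcal{Y}_k$ be the orthogonal complement of $G\Hh_{k-s}$ in $\Hh_k$. By induction on $n$, we have $\Hh_n=\bigoplus_{0\leq j\leq n/s}G^j\mathcal{Y}_{n-sj}$. This is the usual separation of variables on balls and cones \cite{dunkl-xu,xu-cone}. We use it to define the operator of the formula.

\begin{proposition}\label{prop:L}
Let $\mu$ be conical of step $s$. There is a unique linear map $L$ with $L\Hh_n\subset\Hh_{n-s}$ for all $n$ such that $L-\Lambda$ is symmetric for $\langle\cdot,\cdot\rangle$. It is given by
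\begin{equation}\label{eq:L}
\forall j,k\in\N,\ \forall Y\in\mathcal{Y}_k,\qquad L(G^jY)=j\Big(j+\frac{2k}s+\kappa-1\Big)G^{j-1}Y .
\end{equation}
\end{proposition}
\begin{proof}
The difference of two such maps is symmetric and nilpotent on each $\R_n[X]$, so it is zero. It remains to prove that the map \eqref{eq:L} has the required symmetry.

We choose an orthogonal basis of each $\mathcal{Y}_k$. Let $Y$ and $Y'$ be two distinct chosen polynomials, of degrees $k\geq k'$. If $s$ does not divide $k-k'$, then $s=2$ and $k+k'$ is odd, so $\mu(G^rYY')=0$ for all $r\in\N$. Otherwise, $\mu(G^rYY')=0$ for $r=(k-k')/s$ by construction. By Eq. \eqref{eq:conical}, consecutive terms of this sequence differ by a positive factor, so again all of them vanish. Hence $\R[X]$ is the orthogonal direct sum of the spaces $\R[G]Y$, each of which is stable under $L$ and $\Lambda$.

On one such space, let $m_r=\mu(G^rY^2)$. For $i\neq j$, Eqs. \eqref{eq:conical} and \eqref{eq:gap} give
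\begin{align*}
\langle L(G^iY),G^jY\rangle-\langle G^iY,L(G^jY)\rangle&=(i-j)\Big(i+j-1+\frac{2k}s+\kappa\Big)m_{i+j-1}\\
&=(i-j)\,\gamma\Big(i+j-1+\frac{2k}s\Big)m_{i+j}\\
&=(\Lambda_{k+si}-\Lambda_{k+sj})\langle G^iY,G^jY\rangle .
\end{align*}
Therefore $L-\Lambda$ is symmetric.\done
\end{proof}

For the classical weights, $L$ can be written without any orthogonalization.

\begin{definition}\label{def:classical}
Let $s\in\{1,2\}$, $\kappa_1,\dots,\kappa_d,\lambda>0$, $\kappa=\sum_\nu\kappa_\nu$ and $G=\sum_\nu X_\nu^s$. A \emph{classical measure} has a density proportional to
\begin{equation*}
(1-G(x))^{\lambda-1}\boldsymbol{1}_{\{G(x)<1\}}\prod_{\nu=1}^d|x_\nu|^{s\kappa_\nu-1}\quad(\theta=1)\qquad\text{or}\qquad e^{-\lambda G(x)}\prod_{\nu=1}^d|x_\nu|^{s\kappa_\nu-1}\quad(\theta=0),
\end{equation*}
on $(0,\infty)^d$ if $s=1$ and on $\R^d$ if $s=2$.
\end{definition}
This family contains the uniform measure on the standard simplex ($s=\theta=\lambda=\kappa_\nu=1$), the uniform measure on the unit ball ($s=2$, $\theta=\lambda=1$, $\kappa_\nu=\frac12$) and the standard Gaussian measure ($s=2$, $\theta=0$, $\lambda=\kappa_\nu=\frac12$). We write each multi-index as $\alpha=sq+e$, with $q\in\N^d$ and $e\in\{0,\dots,s-1\}^d$.

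\begin{lemma}\label{lem:classical}
A classical measure is conical with data $(G,\theta,\kappa,\lambda)$, and $L=\sum_\nu L_\nu$, where
\begin{equation*}
L_\nu X^\alpha=q_\nu(q_\nu+e_\nu+\kappa_\nu-1)\,X^\alpha/X_\nu^s .
\end{equation*}
\end{lemma}
\begin{proof}
We have $\mu(X^\alpha)=0$ unless $e=0$, and Dirichlet's integral gives
\begin{equation}\label{eq:dirichlet}
\gamma(|\alpha|/s)\,\mu(X^\alpha X_\nu^s)=(\alpha_\nu/s+\kappa_\nu)\,\mu(X^\alpha).
\end{equation}
Summing over $\nu$ proves Eq. \eqref{eq:conical}. Let $\alpha=sq+e$ and $\alpha'=sq'+e'$. If $e\neq e'$, then $X^\alpha$ and $L_\nu X^\alpha$ are orthogonal to $X^{\alpha'}$ and $L_\nu X^{\alpha'}$. If $e=e'$, then $(\alpha_\nu+\alpha'_\nu-s)/s=q_\nu+q'_\nu+e_\nu-1$, and Eq. \eqref{eq:dirichlet} yields
\begin{equation*}
\langle L_\nu X^\alpha,X^{\alpha'}\rangle-\langle X^\alpha,L_\nu X^{\alpha'}\rangle=(q_\nu-q'_\nu)\,\gamma\Big(\frac{|\alpha|+|\alpha'|}s-1\Big)\mu(X^{\alpha+\alpha'}).
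\end{equation*}
By Eq. \eqref{eq:gap}, the sum over $\nu$ is $(\Lambda_{|\alpha|}-\Lambda_{|\alpha'|})\langle X^\alpha,X^{\alpha'}\rangle$. We conclude with the uniqueness in Proposition \ref{prop:L}.\done
\end{proof}
\begin{remark}
For these measures, $L-\Lambda$ is the well-known operator of the classical orthogonal polynomials \cite{dunkl-xu}. When $s=2$ and all $\kappa_\nu=\frac12$, we have $L=\Delta/4$, where $\Delta$ is the Laplacian.
\end{remark}

\section{Determining the orthogonal projection of $\R_N[X]$ on $\R_M[X]$ in the canonical basis}\label{sec:canonical}
In this section, we solve the problem of Section \ref{sec:problem}. We first prove that a direct formula forces the measure to be conical. We use the Euler operator $E=\sum_\nu X_\nu\partial_\nu$, which multiplies $\Hh_n$ by $n$, and its commutator $C_M=\Pi_ME-E\Pi_M$, which satisfies
\begin{equation}\label{eq:commutator}
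\forall f\in\Hh_n,\qquad C_Mf=\sum_{m=0}^M(n-m)V^{[M]}_{m,n}f .
\end{equation}
Moment identities based on $E$ were used by Lasserre and Putinar \cite{lasserre} to recover a domain from its moments. Here, such an identity will be deduced from the shape of the projection.

\begin{proposition}\label{prop:necessary}
Let $s\geq1$, and let $L$ be a linear map with $L\Hh_n\subset\Hh_{n-s}$ for all $n$. If Eq. \eqref{eq:direct} holds for $M=0$ and for $M=s$, then $s\in\{1,2\}$ and $\mu$ is conical of step $s$.
\end{proposition}
\begin{proof}
We begin with $M=0$, for which $\Pi_0f=\mu(f)$. Eq. \eqref{eq:direct} says that $\mu$ vanishes on $\Hh_n$ if $s$ does not divide $n$, and that $\mu=c_jL^j$ on $\Hh_{sj}$ for some constants $c_j$. Since $\mu(X_1^2)>0$, we have $s\in\{1,2\}$. Since $\mu(X_1^{2s})>0$, the linear form $L$ on $\Hh_s$ is not zero. Let $G\in\Hh_s\setminus\{0\}$ be defined by
\begin{equation*}
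\forall y\in\Hh_s,\qquad\langle G,y\rangle=Ly .
\end{equation*}
Let $\mathcal{Z}=\Hh_1\cap\ker L$ if $s=1$, and $\mathcal{Z}=\Hh_1\oplus(\Hh_2\cap\ker L)$ if $s=2$. Every $z\in\mathcal{Z}$ satisfies $\mu(z)=\mu(Gz)=0$. By counting dimensions, $\mathcal{Z}$ is the orthogonal complement of $\operatorname{span}(1,G)$ in $\R_s[X]$.

We now take $M=s$ and $f\in\Hh_n$. If $n\leq s$, then $C_sf=0$. If $s=2$ and $n$ is odd, then $C_sf\in\Hh_1\subset\mathcal{Z}$. In the remaining cases, Eqs. \eqref{eq:direct} and \eqref{eq:commutator} give
\begin{equation*}
C_sf=sw_n(u_0Ly+u_sy),\qquad\text{where }y=L^{n/s-1}f\in\Hh_s .
\end{equation*}
For $\phi=\phi_0+\phi_1G$ with $\phi_0,\phi_1\in\R$, and for any $y\in\Hh_s$, we have
\begin{equation*}
\langle\phi,u_0Ly+u_sy\rangle=\big(u_0\mu(\phi)+u_s(c_1\phi_0+\phi_1)\big)Ly .
\end{equation*}
The factor in parentheses is a linear form in $(\phi_0,\phi_1)$. We can thus choose $\phi\neq0$ orthogonal to the image of $C_s$.

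If a polynomial $h$ is orthogonal to $\R_s[X]$, then $C_sh=\Pi_sEh$, and the product rule gives
\begin{equation*}
\mu(E(\phi h))=\langle E\phi,h\rangle+\langle\phi,Eh\rangle=0+\langle\phi,C_sh\rangle=0 .
\end{equation*}
Hence there is $\psi\in\R_s[X]$ such that $\mu(E(\phi f))=\langle\psi,f\rangle$ for all $f\in\R[X]$. For $f\in\Hh_n$, the left-hand side equals $n\phi_0\mu(f)+(n+s)\phi_1\mu(Gf)$. It vanishes on $\mathcal{Z}$, which is spanned by homogeneous polynomials, so $\psi\in\operatorname{span}(1,G)$. Consequently, there are affine functions $A$ and $B$, not both constant, such that
\begin{equation}\label{eq:AB}
\forall n\in\N,\ \forall f\in\Hh_n,\qquad A(n/s)\,\mu(f)=B(n/s)\,\mu(Gf).
\end{equation}

It remains to normalize $A$ and $B$. The numbers $m_j=\mu(G^j)$ satisfy $A(j)m_j=B(j)m_{j+1}$ and $m_{2j}>0$. If $B$ were zero, $A$ would vanish at the even integers. If $A$ were zero, $B$ would vanish at the odd integers. Both cases are excluded. Thus, for large $j$, we have $m_j\neq0$ and $m_{j+1}/m_j=\rho(j)$, where $\rho=A/B$. Replacing $G$ by a nonzero multiple only rescales $B$ in Eq. \eqref{eq:AB}, so we may assume that $\rho$ is positive near $+\infty$.

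Since $G^j$ and $G^{j+1}$ are linearly independent, the Cauchy--Schwarz inequality gives $m_{2j+1}^2<m_{2j}m_{2j+2}$. This means that $\rho(2j)<\rho(2j+1)$ for large $j$. A quotient of affine functions is constant or strictly monotone near $+\infty$, so $\rho$ is positive and strictly increasing there. This is impossible if $A$ is constant. After dividing Eq. \eqref{eq:AB} by the slope of $A$ and multiplying $G$ by a positive number, we obtain
\begin{equation*}
A(t)=t+\kappa,\qquad B(t)=\theta(t+\kappa)+\lambda,\qquad\theta\in\{0,1\}.
\end{equation*}
Moreover, $\lambda>0$ because $\rho'=\lambda/B^2$.

To prove that $\kappa>0$, let $\tau'$ be the image of $\mu$ under $G$, and let $j_0$ be a positive even integer with $\kappa+j_0>0$. The positive measure $t^{j_0}d\tau'$ has the moments of a positive multiple of the radial law with parameters $(\theta,\kappa+j_0,\lambda)$. By Remark \ref{rem:moments}, it is that measure. On $(0,1)$, the measure $\tau'$ therefore has a density equal to a positive multiple of $t^{\kappa-1}(1-t)^{\lambda-1}$ or of $t^{\kappa-1}e^{-\lambda t}$. Its mass is finite, so $\kappa>0$. We have established Eq. \eqref{eq:conical}, and Lemma \ref{lem:moments} concludes the proof.\done
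\end{proof}

We can now prove the main result. The recurrence in its proof is the one that Parlett \cite{parlett} uses for a function of a triangular matrix. In our case it has a closed solution.

\begin{theorem}\label{thm:main}
Let $\mu$ be a probability measure on $\R^d$ with finite moments that defines a scalar product on $\R[X]$, and let $s\geq1$. Then $\mu$ admits a direct formula of step $s$ if and only if $s\in\{1,2\}$ and $\mu$ is conical of step $s$.

In that case, Eq. \eqref{eq:direct} holds with the operator $L$ of Proposition \ref{prop:L} and the following numbers. Let $0\leq m\leq M<n$ with $m\equiv n\pmod s$, and let $p$ be the largest integer $\leq M$ in their residue class. Write $m=p-sk$, $n=p+si$ and $g_r=\gamma(2p/s+r)$. Then
\begin{equation}\label{eq:uw}
u_m=\frac{(-1)^k}{k!\,g_{-k}\cdots g_{-1}},\qquad w_n=\frac1{(i-1)!\,g_0\cdots g_{i-1}},\qquad V^{[M]}_{m,n}=\frac{u_mw_n}{i+k}\,L^{i+k}.
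\end{equation}
\end{theorem}
\begin{proof}
The necessity is Proposition \ref{prop:necessary}. Assume that $\mu$ is conical, fix $M$, and write $V_{m,n}$ for $V^{[M]}_{m,n}$. If $s=2$, then even polynomials are orthogonal to odd ones, so $V_{m,n}=0$ when $n-m$ is odd. We now take $m$ and $n$ as in the statement and we set $j=i+k$. Since $sk\leq p$, we have $g_r>0$ for all $r\geq-k$.

The symmetric operator $L-\Lambda$ preserves $\R_M[X]$. It therefore preserves its orthogonal complement in $\R[X]$ and commutes with $\Pi_M$. We apply this commutation to $f\in\Hh_n$ and we take the component of degree $m$. By Eq. \eqref{eq:gap}, $\Lambda_n-\Lambda_m=jg_{i-k-1}$, so we obtain
\begin{equation}\label{eq:parlett}
j\,g_{i-k-1}V_{m,n}=V_{m,n-s}L-LV_{m+s,n}.
\end{equation}
We proceed by induction on $j$. If $j=1$, then $i=1$ and $k=0$. In this case $V_{m,n-s}$ is the identity and $V_{m+s,n}=0$, so $V_{m,n}=L/g_0$, as claimed.

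Let $j\geq2$. We have
\begin{equation*}
V_{m,n-s}=(i-1)g_{i-1}\,\frac{u_mw_n}{j-1}L^{j-1},\qquad V_{m+s,n}=-k\,g_{-k}\,\frac{u_mw_n}{j-1}L^{j-1}.
\end{equation*}
The first equality is the induction hypothesis if $i\geq2$. If $i=1$, both of its sides are zero, because $m<n-s=p\leq M$. The second equality is the induction hypothesis if $k\geq1$. If $k=0$, both of its sides are zero, because $m+s>M$. Finally, $g_r$ is an affine function of $r$ and $(i-1)^2-k^2=(j-1)(i-k-1)$, so
\begin{equation*}
(i-1)g_{i-1}+k\,g_{-k}=(j-1)\,g_{i-k-1}.
\end{equation*}
The right-hand side of Eq. \eqref{eq:parlett} is thus $g_{i-k-1}u_mw_nL^j$. Dividing by $jg_{i-k-1}$ completes the induction.\done
\end{proof}

For a classical measure, the theorem gives every entry as one product.

\begin{corollary}\label{cor:entries}
Let $\mu$ be classical, $|\beta|\leq M<|\alpha|$ and $\alpha=sq+e$. Then $v_{\beta,\alpha}=0$ unless $\alpha-\beta=s\delta$ for some $\delta\in\N^d$. In that case, with $j=|\delta|$, $k=\lfloor(M-|\beta|)/s\rfloor$ and $p=|\beta|+sk$,
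\begin{equation*}
v_{\beta,\alpha}=(-1)^k\binom{j-1}k\prod_{r=-k}^{j-k-1}\frac1{\gamma(2p/s+r)}\prod_{\nu=1}^d\binom{q_\nu}{\delta_\nu}(q_\nu-\delta_\nu+e_\nu+\kappa_\nu)_{\delta_\nu}.
\end{equation*}
For the uniform measure on the ball of radius $l$ centered at the origin, we have $s=2$ and
\begin{equation}\label{eq:ball}
v_{\beta,\alpha}=(-1)^k\binom{j-1}k\frac{(l/2)^{2j}}{(p-k+1+\frac d2)_j}\,\frac{\alpha!}{\beta!\,\delta!}.
\end{equation}
\end{corollary}
\begin{proof}
The operators $L_\nu$ of Lemma \ref{lem:classical} commute, so $L^j=\sum_{|\delta|=j}\frac{j!}{\delta!}L_1^{\delta_1}\cdots L_d^{\delta_d}$. We insert this expression in Eq. \eqref{eq:uw}. For the ball, rescaling the variables gives $L=l^2\Delta/4$ and $g_r=p+r+1+d/2$.\done
\end{proof}
\begin{remark}
For $d=1$, Eq. \eqref{eq:ball} gives Eq. \eqref{eq:source} and its analogue for odd indices. In the latter, the letter $p$ in \cite[Theorem 4.2]{source} should be read as $p_1=\lfloor(M-1)/2\rfloor$. The two differ when $M$ is even.
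\end{remark}

The theorem also tells us which convex domains can replace the symmetric interval.

\begin{corollary}\label{cor:convex}
Let $\Omega\subset\R^d$ be compact and convex with nonempty interior. The uniform measure on $\Omega$ admits a direct formula if and only if $\Omega$ is an ellipsoid centered at the origin, or the convex hull of the origin and of a compact convex set contained in a hyperplane that misses the origin.
\end{corollary}
\begin{proof}
For these two kinds of bodies, polar coordinates show that the uniform measure is conical with $\theta=\lambda=1$ and $\kappa=d/s$, where $s=2$ and $s=1$ respectively.

Conversely, assume that the uniform measure is conical. By Remark \ref{rem:moments}, it is the law of $T^{1/s}\Theta$. Since $\Omega$ is bounded, we have $\theta=1$, the support $S$ of $\sigma$ is compact, and $\Omega=\{tx:0\leq t\leq1,\ x\in S\}$. If $s=1$, then $S=\Omega\cap\{G=1\}$ is convex, and $\Omega$ is of the second kind. If $s=2$, then $\Omega=-\Omega$, so the origin is an interior point. Every nonzero vector is then a positive multiple of a point of $S$. Hence $G$ is positive definite and $\Omega=\{G\leq1\}$.\done
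\end{proof}
In particular, the uniform measure on the cube $[-l,l]^d$ admits no direct formula for the total degree when $d\geq2$.

\section{Determining the orthogonal projection on an arbitrary interval}\label{sec:interval}
In this section, we take $d=1$. By Corollary \ref{cor:convex}, the uniform measure on an interval admits a direct formula only if the origin is its center or one of its endpoints. We show that a sum of two terms is enough for every interval and every Jacobi weight. A related rank-two structure, for differentiation matrices built on Jacobi polynomials, was found by Iserles \cite{iserles}.

Let $l_1<l_2$. For $\kappa,\lambda>0$, let $\mu_{\kappa,\lambda}$ be the probability measure on $[l_1,l_2]$ with density proportional to $(x-l_1)^{\kappa-1}(l_2-x)^{\lambda-1}$. We fix $M$ and we use the following notation:
\begin{itemize}
\item $U=\sum_mU_mX^m$ and $\tilde U=\sum_m\tilde U_mX^m$ are the monic orthogonal polynomials of degree $M$ for $\mu_{\kappa,\lambda+1}$ and $\mu_{\kappa+1,\lambda}$ respectively;
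\item $\xi=\mu_{M+\kappa+1,M+\lambda}$ and $\tilde\xi=\mu_{M+\kappa,M+\lambda+1}$, with moments $\xi_r$ and $\tilde\xi_r$.
\end{itemize}

\begin{theorem}\label{thm:interval}
For $\mu=\mu_{\kappa,\lambda}$ and $0\leq m\leq M<n$, we have
\begin{equation*}
v_{m,n}=\frac{M+1}{2M+\kappa+\lambda}\binom n{M+1}\frac{l_2(M+\kappa)\,U_m\,\xi_{n-M-1}+l_1(M+\lambda)\,\tilde U_m\,\tilde\xi_{n-M-1}}{n-m}.
\end{equation*}
\end{theorem}
\begin{proof}
We first take $[l_1,l_2]=[0,1]$. The measure is classical with $s=\theta=1$, and Eq. \eqref{eq:uw} gives
\begin{equation*}
(n-m)v_{m,n}=\frac{u_m}{m!\,(\kappa)_m}\cdot n!\,(\kappa)_nw_n,\qquad g_r=2M+\kappa+\lambda+r .
\end{equation*}
As a function of $m$, the first factor is proportional to $\frac{(-M)_m(M+\kappa+\lambda)_m}{m!\,(\kappa)_m}$. These are the coefficients of the Jacobi polynomial of degree $M$ for the weight $x^{\kappa-1}(1-x)^\lambda$ \cite[Eq. (4.21.2)]{szego}. By Eq. \eqref{eq:commutator}, we thus have $C_MX^n=(n-M)v_{M,n}U$, where
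\begin{equation*}
(n-M)v_{M,n}=\frac{(M+1)(M+\kappa)}{2M+\kappa+\lambda}\binom n{M+1}\frac{(M+\kappa+1)_{n-M-1}}{(2M+\kappa+\lambda+1)_{n-M-1}}.
\end{equation*}
The last quotient is $\xi_{n-M-1}$. With $c=1/(M!\,(2M+\kappa+\lambda))$, linearity gives
\begin{equation*}
\forall f\in\R[X],\qquad C_Mf=c\,(M+\kappa)\,\xi(f^{(M+1)})\,U .
\end{equation*}

We return to a general interval, of length $h=l_2-l_1$. Let $E_1=(X-l_1)\frac d{dX}$ and $E_2=(X-l_2)\frac d{dX}$. The substitutions $x=l_1+ht$ and $x=l_2-ht$ turn $E_1$ and $E_2$ respectively into the Euler operator on $[0,1]$, and the second one exchanges $\kappa$ and $\lambda$. In each case, the derivative of order $M+1$ contributes $(\pm h)^{M+1}$ and the monic polynomial contributes $(\pm h)^{-M}$. Therefore
\begin{align*}
(\Pi_ME_1-E_1\Pi_M)f&=h\,c\,(M+\kappa)\,\xi(f^{(M+1)})\,U,\\
(\Pi_ME_2-E_2\Pi_M)f&=-h\,c\,(M+\lambda)\,\tilde\xi(f^{(M+1)})\,\tilde U .
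\end{align*}
Since $hE=l_2E_1-l_1E_2$, we obtain
\begin{equation*}
C_Mf=c\,l_2(M+\kappa)\,\xi(f^{(M+1)})\,U+c\,l_1(M+\lambda)\,\tilde\xi(f^{(M+1)})\,\tilde U .
\end{equation*}
We conclude by taking $f=X^n$ and using Eq. \eqref{eq:commutator}.\done
\end{proof}

The four sequences in this formula can be generated by short recurrences.

\begin{lemma}\label{lem:recurrences}
Let $\kappa',\lambda'>0$ and $c_r=r(l_1+l_2)+\kappa'l_2+\lambda'l_1$. The moments $y_r$ of $\mu_{\kappa',\lambda'}$ and the coefficients $z_m$ of its monic orthogonal polynomial $Z$ of degree $M$ satisfy
\begin{align*}
(r+\kappa'+\lambda')\,y_{r+1}&=c_ry_r-r\,l_1l_2\,y_{r-1}&&(r\geq0),\\
(M-m)(M+m+\kappa'+\lambda'-1)\,z_m&=(m+1)\big((m+2)\,l_1l_2\,z_{m+2}-c_mz_{m+1}\big)&&(0\leq m<M),
\end{align*}
with $y_{-1}=z_{M+1}=0$ and $y_0=z_M=1$.
\end{lemma}
\begin{proof}
Let $A=(X-l_1)(l_2-X)$ and $B=c_0-(\kappa'+\lambda')X$. Integration by parts gives $\mu_{\kappa',\lambda'}(Af'+Bf)=0$, which is the first recurrence when $f=X^r$. The second one is the coefficient of $X^m$ in Jacobi's equation $AZ''+BZ'+M(M+\kappa'+\lambda'-1)Z=0$ \cite[Eq. (4.2.1)]{szego}.\done
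\end{proof}

\section{Computational complexity and examples}\label{sec:complexity}
In this section, we bound the cost of applying the formulas and the rounding errors of one algorithm, and we then work out two examples. We count arithmetic operations, the constants of the fast Fourier transform being given. A convolution of length $r$, a product by an $r\times r$ Toeplitz matrix and a Taylor shift of a polynomial with $r$ coefficients then cost $\mathcal{O}(r\log(2r))$ operations \cite{aho,bss}.

\begin{proposition}
For any bounded interval and any Jacobi weight, $(b_0,\dots,b_M)$ can be computed in $\mathcal{O}(N\log(2K))$ operations, where $K=\min(M+1,N-M)$.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:recurrences}, the sequences in Theorem \ref{thm:interval} cost $\mathcal{O}(N)$ operations, and so do the binomial coefficients. It remains to multiply two vectors by the $(M+1)\times(N-M)$ Toeplitz matrix with entries $1/(n-m)$. We cut it into $\mathcal{O}(N/K)$ blocks of size at most $K\times K$.\done
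\end{proof}
This improves the bound $\mathcal{O}((N-M)M)$ of \cite{source}. It matches the bound $\mathcal{O}(N\log N)$ that follows from \cite{bss}, and it is smaller when $\log K=o(\log N)$.

In $d$ variables, $P$ has $D=\binom{N+d}d$ coefficients. For fixed $d$ and $M=\lfloor N/2\rfloor$, the matrix of Corollary \ref{cor:entries} has of the order of $D^2$ nonzero entries, so we avoid forming it. Let $\mathcal{U}$ multiply $\Hh_m$ by $u_m$ for $m\leq M$, and let $\mathcal{W}$ multiply $\Hh_n$ by $w_n$ for $n>M$. Both maps are zero in the other degrees. When $s=2$ and $M=0$, we set $w_n=0$ for odd $n$. Theorem \ref{thm:main} then reads
\begin{equation}\label{eq:log}
Q=\sum_{m\leq M}P_m+\mathcal{U}F(L)\mathcal{W}P,\qquad F(t)=\sum_{j=1}^N\frac{t^j}j .
\end{equation}

\begin{proposition}
For a classical measure, the canonical coefficients of $Q$ can be computed in $\mathcal{O}(dD\log(2N))$ operations.
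\end{proposition}
\begin{proof}
The numbers $u_m$ and $w_n$ cost $\mathcal{O}(N+d)$ operations by Eq. \eqref{eq:uw}, so we only need to apply $F(L)$. This operator preserves the residue $e$ of $\alpha=sq+e$, and we treat each residue separately. We identify $X^{sq+e}/\prod_\nu(e_\nu+\kappa_\nu)_{q_\nu}$ with the monomial $Y^q$ in new variables, at a total cost of $\mathcal{O}(dD)$. By Lemma \ref{lem:classical}, $L$ becomes $\sum_\nu\partial/\partial Y_\nu$.

The $d-1$ substitutions $Y_\nu\leftarrow Y_\nu+Y_1$, for $\nu\geq2$, conjugate this operator to $\partial/\partial Y_1$. Each substitution, like its inverse, acts separately on homogeneous polynomials in $(Y_1,Y_\nu)$, where it is a Taylor shift. The operator $F(\partial/\partial Y_1)$ acts separately on polynomials in $Y_1$, where it is a convolution after scaling by factorials. Each of these $2d-1$ passes splits the $D$ coefficients into groups of size at most $N+1$, and so costs $\mathcal{O}(D\log(2N))$ operations.\done
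\end{proof}

The previous algorithm involves cancellations, and we make no claim about its rounding errors. To obtain a stable algorithm, we replace $1/j$ by a sum of exponentials with positive weights. This is a standard device \cite{beylkin}, and we include a proof of the version that we need.

\begin{lemma}\label{lem:exp}
Let $N\geq1$ and $0<\varepsilon\leq\frac12$. There are $R=\mathcal{O}(\log(1/\varepsilon)\log(N/\varepsilon))$ pairs of positive numbers $(\omega_r,z_r)$ such that $|j\sum_r\omega_rz_r^j-1|\leq\varepsilon$ for $1\leq j\leq N$.
\end{lemma}
\begin{proof}
We have $1/j=\int_0^\infty e^{-jy}dy$. We apply the Gauss--Legendre rule with $\ell$ nodes on $[0,1/N]$ and on the intervals $[h,2h]$ for $h=1/N,2/N,4/N,\dots$, stopping as soon as $2h\geq\log(2/\varepsilon)$. The $\omega_r$ are the weights, and $z_r=e^{-y_r}$ for the nodes $y_r$. The omitted tail has relative size at most $\varepsilon/2$.

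On an interval of length $h$, the error of the rule for a function $f$ is at most \cite{davis}
\begin{equation*}
\frac{h^{2\ell+1}(\ell!)^4}{(2\ell+1)((2\ell)!)^3}\max|f^{(2\ell)}|\leq2\cdot16^{-\ell}\frac{h^{2\ell+1}}{(2\ell)!}\max|f^{(2\ell)}| .
\end{equation*}
The first interval thus contributes a relative error of at most $2\cdot16^{-\ell}$. With $x=jh$, the interval $[h,2h]$ contributes at most
\begin{equation*}
2\cdot16^{-\ell}\frac{x^{2\ell+1}e^{-x}}{(2\ell)!}\leq2\cdot4^{-\ell}xe^{-x/2}\leq4\cdot4^{-\ell}\int_{x/2}^xe^{-y/2}dy .
\end{equation*}
The intervals $[x/2,x]$ do not overlap, so the total relative error is at most $10\cdot4^{-\ell}+\varepsilon/2$. It suffices to take $\ell=\lceil\log_4(20/\varepsilon)\rceil$.\done
\end{proof}

We use the standard model of floating-point arithmetic \cite{higham}: there is no overflow or underflow, and each operation has a relative error of at most $\varepsilon_0$. We assume that $a_\alpha$, $\kappa_\nu$, $\lambda$ and the integers up to $2N$ are represented exactly. We also assume that the pairs $(\omega_r,z_r)$, which depend only on $N$ and $\varepsilon$, are tabulated with relative error at most $\varepsilon_0$.

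\begin{proposition}
Let $\mu$ be classical, let $\varepsilon$ and $R$ be as in Lemma \ref{lem:exp}, and assume that $(dN+R)\varepsilon_0$ is below a suitable absolute constant. In $\mathcal{O}(dDR)$ floating-point operations, one can compute numbers
\begin{equation*}
\hat b_\beta=\sum_{|\alpha|\leq N}(1+\eta_{\beta,\alpha})\,v_{\beta,\alpha}\,a_\alpha,\qquad\text{with}\quad|\eta_{\beta,\alpha}|\leq\varepsilon+\mathcal{O}\big((dN+R)\varepsilon_0\big).
\end{equation*}
\end{proposition}
\begin{proof}
For each $r$, we set $y_n^{(r)}=0$ for $n>N$ and we compute
\begin{equation*}
y^{(r)}_n=(\mathcal{W}P)_n+z_rLy^{(r)}_{n+s},\qquad n=N,N-1,\dots,0 .
\end{equation*}
We return $P_m+u_m\sum_r\omega_ry_m^{(r)}$ for $m\leq M$. Each coefficient of $Ly^{(r)}_{n+s}$ is a sum of at most $d$ terms, so the cost is $\mathcal{O}(dDR)$. In exact arithmetic, the result is Eq. \eqref{eq:log} with $1/j$ replaced by $\sum_r\omega_rz_r^j$. This changes each entry by a relative amount of at most $\varepsilon$.

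The numbers $|u_m|$ and $w_n$ and the nonzero entries $q_\nu((q_\nu-1+e_\nu)+\kappa_\nu)$ of $L$ are obtained from nonnegative data by additions, multiplications and divisions. Their relative errors are $\mathcal{O}(dN\varepsilon_0)$ for $u_m$ and $w_n$, and $\mathcal{O}(\varepsilon_0)$ for the entries of $L$.

We expand the computed $\hat b_\beta$ as a sum over the paths that lead from an input $a_\alpha$ to this output. A path goes through at most $N+1$ steps of the recurrence, with $\mathcal{O}(d)$ roundings each, and through at most $R+2$ final roundings. Its weight is therefore multiplied by $1+\mathcal{O}((dN+R)\varepsilon_0)$. For $|\alpha|>M$, all the paths from $a_\alpha$ to $\hat b_\beta$ have the sign of $u_{|\beta|}$, so the sum of their weights obeys the same relative bound. For $|\alpha|\leq M$, there is one path if $\alpha=\beta$ and none otherwise.\done
\end{proof}
The result is thus exact for a matrix whose entries all have a small relative error. The bound does not remove the sensitivity of the canonical coefficients to the data, which belongs to the problem itself. We end with two examples.

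\begin{example}
$d=2$, $N=6$, $M=2$.

For the uniform measure on the unit disk, we have $L=\Delta/4$, with $g_r=4+r$ in even degrees and $g_r=3+r$ in odd degrees. Theorem \ref{thm:main} gives
\begin{equation*}
Q=P_0+P_1+P_2+\frac{\Delta P_3}{12}+\Big(\frac{\Delta P_4}{16}-\frac{\Delta^2P_4}{384}\Big)+\frac{\Delta^2P_5}{384}+\Big(\frac{\Delta^2P_6}{640}-\frac{\Delta^3P_6}{11520}\Big).
\end{equation*}
For $P=X_1^4X_2^2$, we have $\Delta^2P=48X_1^2+24X_2^2$ and $\Delta^3P=144$, so
\begin{equation*}
Q=\frac{6X_1^2+3X_2^2-1}{80}.
\end{equation*}
As a check, the scalar products with $1$, $X_1^2$ and $X_2^2$ are $\frac1{64}$, $\frac1{128}$ and $\frac3{640}$ for both $P$ and $Q$.
\end{example}

\begin{example}
$d=1$, $N=3$, $M=1$.

The uniform measure on $[1,2]$ admits no direct formula, so we use Theorem \ref{thm:interval}. Lemma \ref{lem:recurrences} gives $U=X-\frac43$, $\tilde U=X-\frac53$, $\xi_1=\frac85$ and $\tilde\xi_1=\frac75$. Hence
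\begin{equation*}
v_{m,n}=\binom n2\frac{2U_m\xi_{n-2}+\tilde U_m\tilde\xi_{n-2}}{n-m},
\end{equation*}
and the best approximation of degree $1$ of $a_0+a_1X+a_2X^2+a_3X^3$ has the coefficients
\begin{equation*}
b_0=a_0-\frac{13}6a_2-\frac{33}5a_3,\qquad b_1=a_1+3a_2+\frac{69}{10}a_3 .
\end{equation*}
\end{example}

\end{document}
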